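# Optimal boundary stabilization of the stochastic Maxwell equation with isotropic energy-conserving noise: the exponent $(\sqrt{17}-1)/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the three-dimensional Maxwell equations with the energy-conserving multiplicative noise that rotates the electric and magnetic fields into each other. The noise is white in time, smooth and homogeneous in space, and its gradient has a nonzero isotropic covariance. Let $\alpha=(\sqrt{17}-1)/4\approx0.78$. For every nonzero initial field, no adapted boundary control brings the mean energy at time $T\ge1$ below $cT^{-\alpha}$, even if divergence-free controls act in the diffusion terms on the whole domain. Hence null controllability and mean-square exponential stabilizability fail at every noise intensity. The rate is sharp. On strictly star-shaped Lipschitz domains, for nonzero initial fields with square integrable divergence, the mean energy under the Silver–Müller feedback is asymptotic to a positive multiple of $t^{-\alpha}$. On any bounded Lipschitz domain, a control on the whole boundary attains the rate for $H^1$ data.

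## 1. Introduction

Deterministic, charge-free electromagnetic fields can be steered and damped from the boundary. Lagnese [9] proved exact boundary controllability. Exponential decay under absorbing boundary conditions was obtained with multipliers by Kapitonov [7] and Komornik [8], and with microlocal analysis by Phung [14]. Polynomial rates appear when some rays avoid the damping; see [13].

For stochastic Maxwell equations, Sun, Wang and Yu [16] study exact controllability with a boundary control and two controls in the diffusion terms. In their model the Brownian motion enters only through those two controls, which the divergence constraint forces to be solenoidal. The exact controllability results for stochastic hyperbolic equations in [10, 11, 12] allow intrinsic noise, but they use diffusion controls on the whole domain that can cancel it. For heat equations, null controllability can fail without such a control [5]. We ask what can be achieved when the noise in a Maxwell system cannot be cancelled.

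Let $G\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Let $(W_j)$ be finitely or countably many independent Brownian motions with respect to a filtration $\mathbb F$ satisfying the usual conditions. A subscript $\mathbb F$ indicates a space of adapted processes. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the complex $L^2$ norm and pairing. Functions on $G$ are extended by zero before their unitary Fourier transform is taken. Consider

$$
\begin{cases}
d\mathbf E-\operatorname{curl}\mathbf H\,dt=-\sum_j\lambda_j(x)\,\mathbf H\circ dW_j&\text{in }G\times(0,\infty),\\
d\mathbf H+\operatorname{curl}\mathbf E\,dt=\sum_j\lambda_j(x)\,\mathbf E\circ dW_j&\text{in }G\times(0,\infty),\\
\mathbf E\times\nu=u&\text{on }\Gamma\times(0,\infty),
\end{cases}\tag{1.1}
$$

where $u$ is the control and $\circ$ denotes Stratonovich integration. This is the controlled version of the energy-conserving model of Hong, Ji, Zhang and Cai [4]. We assume that the noise is smooth and homogeneous in space, with a nonzero isotropic gradient covariance; see (2.1).

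It is observed in [16] that multiplication by an exponential weight destroys the divergence-free condition. In (1.1) the noise performs such a multiplication, so it creates electric and magnetic charges. We show that these charges determine the long-time behaviour, through the number

$$\alpha=\frac{\sqrt{17}-1}{4},\qquad 2\alpha^2+\alpha=2 .$$

The contributions are the following.

- For every nonzero initial field, the mean energy at time $T\geq1$ is at least $cT^{-\alpha}$. The constant is uniform over all adapted boundary controls and all solenoidal diffusion controls, whatever their size.
- If $G$ is strictly star-shaped and the initial field is nonzero with divergence in $L^2$, the Silver–Müller feedback gives a mean energy asymptotic to $C_*t^{-\alpha}$ with $C_*>0$. This static feedback is therefore optimal up to a constant factor.
- For nonzero $H^1$ data, $T^{-\alpha}$ is the optimal rate on every bounded Lipschitz domain. The exponent depends neither on the domain nor on the intensity or correlation length of the noise.

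We know of no earlier determination of an optimal stabilization rate for (1.1).

The following heuristic explains $\alpha$ and is not used in the proofs. A potential that is white in time makes the wave vector $k$ diffuse, as for the Schrödinger equation [6], say with generator $\frac\kappa2\Delta_k$. Transverse waves leave $G$ at unit speed. Longitudinal fields stay in place, and become transverse only because the direction of $k$ turns, which happens at rate $2\kappa/|k|^2$. Brownian motion killed at this rate is described by a Bessel process [15, Chapter XI]. It survives with probability of order $t^{-\alpha}$, since $(\frac12\Delta-2|k|^{-2})|k|^{2\alpha}=0$.

Two difficulties arise. The boundary contributes to the evolution of the charge at the same order as the killing, so it could change the exponent. A resolvent identity shows that its contribution has a favourable sign. Also, a lower bound valid for all controls requires an adjoint state that never reaches the boundary, whereas the natural adjoint dynamics is nonlocal. We localize it on dyadic time intervals.

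Section 2 states the results, and Section 3 derives two identities for the charge. Section 4 proves an integral estimate for the closed-loop system. Sections 5, 6 and 7 establish the lower bound, the upper bound and the exact asymptotics.

## 2. Problem formulation

Throughout, $\lambda=(\lambda_j):\mathbb R^3\to\ell^2$ is real and smooth, and

$$\sum_j\lambda_j(x)\lambda_j(x')=\int e^{i\xi\cdot(x-x')}\mu(d\xi),\qquad \int\xi\otimes\xi\,\mu(d\xi)=\kappa I,\quad\kappa>0,\tag{2.1}$$

where $\mu$ is a finite symmetric measure with finite moments of all orders. Every smooth, nonconstant, homogeneous and isotropic covariance is allowed. So are the six functions $\varepsilon\cos x_l$, $\varepsilon\sin x_l$, $l=1,2,3$, for any $\varepsilon>0$. With $\sigma=\mu(\mathbb R^3)$, differentiation of (2.1) gives

$$\sum_j\lambda_j^2=\sigma,\quad\sum_j\lambda_j\nabla\lambda_j=0,\quad\sum_j\nabla\lambda_j\otimes\nabla\lambda_j=\kappa I,\quad\sum_j\lambda_j\Delta\lambda_j=-3\kappa.\tag{2.2}$$

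We use two further consequences of (2.1). Let $B$ be a linear differential operator with $L^2$ coefficients, and let $q$ be a bounded nonnegative quadratic form on $L^2$, or an increasing limit of such forms. Then

$$\sum_jq(B\lambda_j)=\int q(Be^{i\xi\cdot x})\,\mu(d\xi),\tag{2.3}$$

because the two families have the same covariance kernel. Next, if $D(k)=K^2+|k|^2$ with $K\ge1$, then

$$|\partial_\xi^{a}D(k+\xi)^s|\le C_{a,s}(1+|\xi|)^{|2s-|a||}D(k)^{s-|a|/2}.\tag{2.4}$$

Taylor expansions in $\xi$ may therefore be integrated against $\mu$, uniformly in $K$. Their odd terms vanish.

Put $F=\mathbf E+i\mathbf H$. The Itô form of (1.1) is the case $h=0$ of

$$dF+\Big(i\operatorname{curl}F+\frac\sigma2F\Big)dt=\sum_j(i\lambda_jF+h_j)\,dW_j,\qquad\operatorname{div}h_j=0.\tag{2.5}$$

The real and imaginary parts of $h_j$ are diffusion controls of the kind used in [16].

**Definition 2.1.** A *controlled field* on $[0,T]$ with initial datum $F_0\in L^2(G)^3$ is a process $F\in C_{\mathbb F}([0,T];L^2(\Omega;L^2(G)^3))$ with $F(0)=F_0$ that satisfies (2.5) in the sense of distributions in $G$, for some $h\in L^2_{\mathbb F}(0,T;\ell^2(L^2(G)^3))$.

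No boundary condition is imposed, so every adapted boundary action that produces such a finite-energy solution is covered.

**Theorem 2.2.** *Assume (2.1). Let $F_0\in L^2(G)^3$ be nonzero in $L^2(O)^3$, where $O\subset G$ is open, and let $T_0>0$. There is $c>0$ such that, for every $T\ge T_0$ and every controlled field on $[0,T]$ with initial datum $F_0$,*

$$\mathbb E\int_O|F(x,T)|^2dx\ge c\,T^{-\alpha}.$$

Thus no nonzero state can be driven to zero in a given time, even approximately in mean square, and none can be made to decay exponentially in mean square.

Write $F_\tau=(\nu\times F)\times\nu$. The Silver–Müller feedback is $u=-\mathbf H_\tau$, that is, $\nu\times F=-iF_\tau$. Set $AF=-i\operatorname{curl}F$ on

$$\operatorname{Dom}A=\{F\in H(\operatorname{curl};G):\ \nu\times F\in L^2(\Gamma)^3,\ \nu\times F=-iF_\tau\}.$$

Let $L=-\Delta$ with Dirichlet boundary condition. We use the orthogonal decomposition

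$$F=\nabla\varphi+V,\qquad\rho=\operatorname{div}F,\qquad\varphi=-L^{-1}\rho\in H_0^1(G),\qquad\operatorname{div}V=0.$$

We also use the theorem of Costabel and Dauge [2]: *on a bounded Lipschitz domain, $C^\infty(\overline G)^3$ is dense, for the natural norm, in the space of $L^2$ fields whose curl, divergence and tangential trace are square integrable.*

**Lemma 2.3.** *For $F_0\in L^2(G)^3$, equation (2.5) with $h=0$ and the Silver–Müller condition has a unique mild solution. It is a controlled field, and $\mathcal E(t)=\mathbb E\|F(t)\|^2$ is nonincreasing. If $F_0\in\operatorname{Dom}A$, the solution is mean-square continuous in $\operatorname{Dom}A$, and*

$$\mathcal E'(t)=-\mathbb E\|F_\tau(t)\|^2_{L^2(\Gamma)}.\tag{2.6}$$

**Proof.** Approximate $V$ by [2] and $\varphi$ by test functions. This justifies Green's formula on $\operatorname{Dom}A$, and gives $2\operatorname{Re}\langle AF,F\rangle=-\|F_\tau\|_{L^2(\Gamma)}^2$. The operator $1-A$ is onto, by the Lax–Milgram lemma for the form $\|\operatorname{curl}\mathbf E\|^2+\|\mathbf E\|^2+\|\mathbf E_\tau\|^2_{L^2(\Gamma)}$. Hence $A$ generates a contraction semigroup. The map $F\mapsto(\lambda_jF)_j$ is bounded from $X$ to $\ell^2(X)$ for both $X=L^2(G)^3$ and $X=\operatorname{Dom}A$. The claims follow from the standard theory [3], Itô's formula and density. □

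**Theorem 2.4.** *Assume (2.1) and $\operatorname{ess\,inf}_\Gamma x\cdot\nu>0$. If $F_0\in L^2(G)^3$ and $\operatorname{div}F_0\in L^2(G)$, the solution of Lemma 2.3 satisfies*

$$\mathcal E(t)\le C\big(\|F_0\|^2+\|\operatorname{div}F_0\|^2\big)(1+t)^{-\alpha},\tag{2.7}$$

*with $C$ independent of $F_0$. If moreover $F_0\ne0$, there is $C_*\in(0,\infty)$ such that, as $t\to\infty$,*

$$\mathcal E(t)\sim C_*t^{-\alpha},\qquad\mathbb E\|\operatorname{div}F(t)\|^2\sim\frac{\kappa C_*}{1-\alpha}\,t^{1-\alpha}.\tag{2.8}$$

**Corollary 2.5.** *Assume (2.1). Let $G$ be any bounded Lipschitz domain and $0\neq F_0\in H^1(G)^3$. There is a solution of (1.1), with $u\in L^2_{\mathbb F}(0,T;L^2(\Gamma)^3)$ for every $T$, whose mean energy is $O(t^{-\alpha})$. Consequently, the infimum of $\mathbb E\|F(T)\|^2$ over all controlled fields lies between $cT^{-\alpha}$ and $CT^{-\alpha}$ for $T\ge1$.*

**Remark 2.6.** Both theorems apply to every nonzero charge-free datum of finite energy. If the $\lambda_j$ are constant, multiplication by $\exp(-i\sum_j\lambda_jW_j)$ turns the Silver–Müller problem into the deterministic one. An arbitrarily weak spatial variation satisfying (2.1) therefore replaces the exponential decay of [7, 8, 14] by a power law.

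The first step towards Theorem 2.4 is an estimate that loses one derivative on the longitudinal part only.

**Theorem 2.7.** *Assume (2.1) and $\operatorname{ess\,inf}_\Gamma x\cdot\nu>0$. Put $S(t)=\mathbb E(\|V(t)\|^2+\|\varphi(t)\|^2)$. There is $C$ such that every solution of Lemma 2.3 satisfies*

$$\int_t^\infty S(r)\,dr\le C\,\mathcal E(t),\qquad t\ge0.\tag{2.9}$$

## 3. Two identities for the charge

Let $F$ be any controlled field. Taking the divergence in (2.5) gives an equation in $H^{-1}(G)$ that contains no control:

$$d\rho=-\frac\sigma2\rho\,dt+i\sum_j(\lambda_j\rho+\nabla\lambda_j\cdot F)\,dW_j.\tag{3.1}$$

For given $F$, this equation is uniquely solvable in both $H^{-1}$ and $L^2$. If $\rho(0)\in L^2$, then $\rho$ stays in $L^2$, and (2.2) yields

$$\frac d{dt}\mathbb E\|\rho\|^2=\kappa\,\mathbb E\|F\|^2.\tag{3.2}$$

For $z\ge0$, put $\|r\|_z^2=\langle r,(z+L)^{-1}r\rangle$. This is the supremum of $2\operatorname{Re}\langle r,\vartheta\rangle-z\|\vartheta\|^2-\|\nabla\vartheta\|^2$ over $\vartheta\in H^1_0(G)$. Enlarging the class to $H^1(\mathbb R^3)$ gives

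$$\|r\|_z^2\le\int\frac{|\hat r(k)|^2}{z+|k|^2}\,dk,\qquad r\in L^2(G).\tag{3.3}$$

**Lemma 3.1.** *Let $z\ge0$, $v=(z+L)^{-1}\rho$ and $r_j=\nabla\lambda_j\cdot(F+2\nabla v)+v\Delta\lambda_j$. Then*

$$\frac d{dt}\mathbb E\|\rho\|_z^2=\mathbb E\Big(\sum_j\|r_j\|_z^2-3\kappa\|v\|^2\Big).\tag{3.4}$$

**Proof.** We have $\lambda_j\rho+\nabla\lambda_j\cdot F=(z+L)(\lambda_jv)+r_j$. The square of its $\|\cdot\|_z$ norm is

$$z\|\lambda_jv\|^2+\|\nabla(\lambda_jv)\|^2+2\operatorname{Re}\langle r_j,\lambda_jv\rangle+\|r_j\|_z^2 .$$

By (2.2), the first two terms sum over $j$ to $\sigma\|\rho\|_z^2+3\kappa\|v\|^2$, and the third sums to $-6\kappa\|v\|^2$. Now apply Itô's formula to (3.1). □

**Lemma 3.2.** *Let $\psi\in L^2_{\mathbb F}(t_0,T;H_0^2(G))$, and let $\zeta$ solve*

$$d\zeta=\Big(\kappa\psi-\frac\sigma2\zeta\Big)dt+i\sum_j(\lambda_j\zeta+\nabla\lambda_j\cdot\nabla\psi)\,dW_j\tag{3.5}$$

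*with $\zeta(t_0)\in L^2_{\mathcal F_{t_0}}(\Omega;H_0^1(G))$. Then $\mathbb E\langle\rho,\zeta\rangle=-\mathbb E\langle F,\nabla\zeta\rangle$ is constant on $[t_0,T]$.*

**Proof.** By Itô's product formula in $H^{-1}\times H^1_0$ and (2.2), the drift of $\langle\rho,\zeta\rangle$ is

$$-\sigma\langle\rho,\zeta\rangle+\kappa\langle\rho,\psi\rangle+\sigma\langle\rho,\zeta\rangle+\kappa\langle F,\nabla\psi\rangle=0.\qquad\square$$

The process $\psi$ is free. We choose it in Section 5 to slow the growth of $\nabla\zeta$.

## 4. Proof of the integral estimate

By density it suffices to treat $F_0\in\operatorname{Dom}A$. Note that $A\nabla\varphi=0$, $\operatorname{div}AF=0$ and $V_\tau=F_\tau$. We estimate in turn the longitudinal part, the transverse part and the low frequencies.

**Lemma 4.1.** $\ \frac d{dt}\mathbb E\|\nabla\varphi\|^2\le-c\,\mathbb E\|\varphi\|^2+C\,\mathbb E\|V\|^2_{H^{-1}(G)}$.

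**Proof.** Take $z=0$ in (3.4). Then $\|\rho\|_0=\|\nabla\varphi\|$, $v=-\varphi$ and $r_j=\nabla\lambda_j\cdot V-\operatorname{div}(\varphi\nabla\lambda_j)$. By (3.3) and (2.3),

$$\sum_j\|\operatorname{div}(\varphi\nabla\lambda_j)\|_0^2\le\int(3\kappa-\ell(k))|\hat\varphi|^2dk,\qquad\ell(k)=\int\frac{|\xi\times k|^2}{|k+\xi|^2}\,\mu(d\xi).$$

The Cauchy–Schwarz inequality gives

$$(2\kappa|k|^2)^2\le\ell(k)\int|\xi\times k|^2|k+\xi|^2\mu(d\xi),$$

so $\ell(k)\ge c|k|^2/(1+|k|^2)$. Since $G$ is bounded, $|\hat\varphi|\le C\|\varphi\|$, and a fixed small ball about $k=0$ carries at most half of $\|\varphi\|^2$. Hence $\int\ell|\hat\varphi|^2\ge c\|\varphi\|^2$. Also, by (2.3),

$$\sum_j\|\nabla\lambda_j\cdot V\|_0^2\le C\|V\|^2_{H^{-1}(G)}.\tag{4.1}$$

Young's inequality completes the proof. □

For $V$ we use the classical multiplier, as in [8, 16]. Let $M(V)=\int_Gx\cdot(\operatorname{Re}V\times\operatorname{Im}V)\,dx$. This is a bounded Hermitian quadratic form.

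**Lemma 4.2.** $\ \frac d{dt}\mathbb EM(V)\ge\frac14\mathbb E\|V\|^2-C\,\mathbb E\big(\|\varphi\|^2+\|V\|_{H^{-1}(G)}^2+\|F_\tau\|^2_{L^2(\Gamma)}\big)$.

**Proof.** Let $P$ be the orthogonal projection onto $\nabla H_0^1(G)$. Then

$$dV=\Big(AV-\frac\sigma2V\Big)dt+i\sum_j(\lambda_jV-Y_j)\,dW_j,\qquad Y_j=P(\lambda_jV)+(1-P)(\varphi\nabla\lambda_j).$$

Since $\|P(\lambda_jV)\|=\|\nabla\lambda_j\cdot V\|_0$, (4.1) gives $\sum_j\|Y_j\|^2\le C(\|\varphi\|^2+\|V\|^2_{H^{-1}(G)})$. Moreover $\sum_jM(\lambda_jV)=\sigma M(V)$. So the terms other than $AV$ contribute at least $-\frac14\|V\|^2-C\sum_j\|Y_j\|^2$ to the drift of $M(V)$.

The term $AV$ contributes the sum of $\int_Gx\cdot(\operatorname{curl}U\times U)$ over $U=\operatorname{Re}V$ and $U=\operatorname{Im}V$. For smooth real $U$, this integral equals

$$\frac12\|U\|^2-\int_G(x\cdot U)\operatorname{div}U+\int_\Gamma\Big[\frac{x\cdot\nu}2\big((U\cdot\nu)^2-|U_\tau|^2\big)+(x\cdot U_\tau)(U\cdot\nu)\Big].$$

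As $x\cdot\nu$ has a positive lower bound, the boundary integral is at least $-C\|U_\tau\|^2_{L^2(\Gamma)}$. The resulting inequality extends to $\operatorname{Re}V$ and $\operatorname{Im}V$ by [2]. □

The next lemma rests on the transience of random walks in three dimensions.

**Lemma 4.3.** *For every $\varepsilon>0$ and $0\le t\le T$,*

$$\int_t^T\mathbb E\|F\|^2_{H^{-5/4}(\mathbb R^3)}\,dr\le\varepsilon\int_t^TS\,dr+C_\varepsilon\mathcal E(t).$$

**Proof.** Let $D=K_0^2+|k|^2$ and $w_0=D^{-1/4}$. By (2.4), for a fixed large $K_0$,

$$\mu*w_0-\sigma w_0=\kappa D^{-5/4}\Big(-\frac34+\frac{5|k|^2}{8D}\Big)+O(D^{-9/4})\le-c(1+|k|^2)^{-5/4}.$$

Put $w(k)=w_0(k)\chi(k/K)$, where $K\ge1$ and $\chi\in C_0^\infty(\mathbb R^3;[0,1])$ equals $1$ on the unit ball. The second derivatives of $w_0-w$ are bounded by $CK^{-1/2}(1+|k|^2)^{-1}$. Therefore

$$\mu*w-\sigma w\le-c(1+|k|^2)^{-5/4}+CK^{-1/2}(1+|k|^2)^{-1}.$$

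Define $\Psi$ by $\hat\Psi=w\hat F$. Itô's formula and (2.3) give

$$\frac d{dt}\mathbb E\int w|\hat F|^2=\mathbb E\int(\mu*w-\sigma w)|\hat F|^2+2\operatorname{Re}\mathbb E\langle AF,\Psi\rangle .$$

The number $\langle F,\operatorname{curl}\Psi\rangle$ is real, by Plancherel's theorem. Green's formula thus shows that

$$|\operatorname{Re}\langle AF,\Psi\rangle|\le\|F_\tau\|_{L^2(\Gamma)}\|\Psi\|_{L^2(\Gamma)}\le C_K\|F_\tau\|_{L^2(\Gamma)}\|F\|_{H^{-1}(\mathbb R^3)}.$$

Finally, $\mathbb E\|F\|^2_{H^{-1}(\mathbb R^3)}\le2S$. Choose $K$ large, apply Young's inequality, integrate in time and use (2.6). □

**Proof of Theorem 2.7.** Integrating Lemmas 4.1 and 4.2 and using (2.6), we get

$$\int_t^TS\,dr\le C\mathcal E(t)+C\int_t^T\mathbb E\|V\|^2_{H^{-1}(G)}\,dr.\tag{4.2}$$

We claim that, for each $\delta>0$,

$$\|V\|^2_{H^{-1}(G)}\le\delta(\|V\|^2+\|\varphi\|^2)+C_\delta\|V+\nabla\varphi\|^2_{H^{-5/4}(\mathbb R^3)}.\tag{4.3}$$

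Otherwise there are pairs with $\|V_n\|^2+\|\varphi_n\|^2=1$, $\|V_n\|^2_{H^{-1}(G)}\ge\delta$, and $V_n+\nabla\varphi_n\to0$ in distributions on $\mathbb R^3$. Take a weak $L^2$ limit $(V,\varphi)$ of a subsequence. Compactness of $L^2(G)\subset H^{-1}(G)$ gives $V\neq0$. On the other hand, $\nabla\varphi=-V$ on $\mathbb R^3$ and $\varphi$ vanishes outside $G$, so $\varphi\in H_0^1(G)$. Since $\operatorname{div}V=0$ in $G$, this forces $V=0$, a contradiction.

Insert (4.3) into (4.2) with $\delta$ small. Then apply Lemma 4.3 with $\varepsilon$ small, and let $T\to\infty$. □

## 5. Lack of controllability

We construct a slowly growing solution of (3.5) that stays away from the boundary. The equation is autonomous, so we may label the starting time $t=1$.

**Proposition 5.1.** *Let $\zeta(1)\in L^2_{\mathcal F_1}(\Omega;H^2(\mathbb R^3))$ be supported in a closed coordinate cube $Q_0\subset O$. There is $\psi$, belonging to $L^2_{\mathbb F}(1,T;H^3(\mathbb R^3))$ for all $T$, such that $\psi$ and the solution of (3.5) are supported in a fixed compact subset of $O$, and*

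$$\mathbb E\|\nabla\zeta(t)\|^2\le Ct^\alpha,\qquad t\ge1.$$

**Proof.** Set

$$\gamma=1-\alpha,\quad b=2\alpha-1,\quad K(t)=t^{2/5},\quad D=K(t)^2+|k|^2,\quad[\zeta(t)]_s^2=\mathbb E\int D^s|\hat\zeta(t)|^2dk .$$

*Step 1. A nonlocal feedback.* Let $\zeta^0$ solve (3.5) on $\mathbb R^3$ with $\hat\psi^0=-b\hat\zeta^0/D$. This is a linear equation with bounded coefficients in $H^2$. By (2.3), for $0\le s\le2$,

$$\frac d{dt}[\zeta^0]_s^2=\mathbb E\int(\partial_tD^s+\mathcal G_s)|\hat\zeta^0|^2dk,$$

$$\mathcal G_s=\int\Big(1+\frac{b\,\xi\cdot k}{D}\Big)^2D(k+\xi)^s\mu(d\xi)-\sigma D^s-2\kappa bD^{s-1}.$$

Taylor expansion with a fourth-order remainder gives

$$\mathcal G_s=\kappa D^{s-1}\Big(3s-2b+\big(2s(s-1)+4bs+b^2\big)\frac{|k|^2}D\Big)+O(D^{s-2}).$$

For $s=\gamma$, the bracket takes the value $2-\alpha-2\alpha^2=0$ when $|k|^2/D$ is replaced by $1$. Hence

$$\mathcal G_\gamma=-\kappa(7\alpha-5)K^2D^{\gamma-2}+O(D^{\gamma-2}),\qquad7\alpha-5>0 .$$

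Young's inequality gives

$$\partial_tD^\gamma=\frac{4\gamma K^2}{5t}D^{\gamma-1}\le\kappa(7\alpha-5)K^2D^{\gamma-2}+CK^2t^{-2}D^\gamma .$$

Using also $D^{-2}\le t^{-8/5}$ and the boundedness of $\partial_tK^2$, we obtain

$$\frac d{dt}[\zeta^0]_\gamma^2\le Ct^{-6/5}[\zeta^0]_\gamma^2,\qquad\frac d{dt}[\zeta^0]_{\gamma+1}^2\le C[\zeta^0]_\gamma^2.\tag{5.1}$$

*Step 2. Localization.* Place the origin at the centre of $Q_0=\{|x|_\infty\le R_0\}$. Put

$$d_n=\frac d{(n+1)^2},\qquad R_{n+1}=R_n+2d_n,\qquad Q_n=\{|x|_\infty\le R_n\}.$$

Choose $d\in(0,1)$ so small that all the $Q_n$ lie in one compact subset of $O$. Let $\chi_n\in C_0^\infty(Q_{n+1})$ equal $1$ on $\{|x|_\infty\le R_n+d_n\}$, with $|\partial^a\chi_n|\le C_ad_n^{-|a|}$.

Suppose that $\zeta(2^n)\in L^2(\Omega;H^2)$ is supported in $Q_n$. On $I_n=[2^n,2^{n+1}]$, let $(\zeta^0,\psi^0)$ be the pair of Step 1 starting from $\zeta(2^n)$. Define $\zeta$ on $I_n$ by (3.5) with $\psi=\chi_n\psi^0$. Since (3.5) is local, $\zeta$ is an $H^2$-valued process supported in $Q_{n+1}$, and the induction continues.

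Write $a_n=[\zeta(2^n)]_\gamma$ and $a_n'=[\zeta(2^n)]_{\gamma+1}$. We claim that

$$[\zeta(t)-\zeta^0(t)]_{\gamma+1}\le\delta_na_n'\quad\text{on }I_n,\qquad\delta_n=C\exp(-2^{n/4}).\tag{5.2}$$

We use exponential conjugation, following Combes and Thomas [1]. Let $K_n=K(2^n)$ and $w=K_n^2+|k|^2$, so that $w\le D\le2w$ on $I_n$. For each of the six vectors $\eta=\pm\frac12K_ne_l$, set

$$\omega_\eta=e^{\eta\cdot x-|\eta|R_n},\qquad D_\eta=K(t)^2+(k+i\eta)\cdot(k+i\eta).$$

Then $\operatorname{Re}D_\eta\ge\frac34D$. The kernel of $(K^2-\Delta)^{-1}$ is $e^{-K|x|}/(4\pi|x|)$, so the equation for $\zeta^0$ is also well posed in $H^1\cap\omega_\eta^{-1}H^1$. The functions $\zeta_\eta=\omega_\eta\zeta^0$ and $\psi_\eta=\omega_\eta\psi^0$ satisfy $\hat\psi_\eta=-b\hat\zeta_\eta/D_\eta$. They solve (3.5) with $(\nabla-\eta)\psi_\eta$ in place of $\nabla\psi$. The multiplier that appears in $\frac d{dt}\mathbb E\int w|\hat\zeta_\eta|^2$ is therefore

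$$\int\Big|1+\frac{b\,\xi\cdot(k+i\eta)}{D_\eta}\Big|^2w(k+\xi)\,\mu(d\xi)-\sigma w-2\kappa b\,w\operatorname{Re}\frac1{D_\eta}.$$

The integrand is a polynomial in $\xi$. Its constant term cancels $\sigma w$, its odd terms vanish after integration, and all remaining terms are bounded. So the multiplier is at most $C\le CK_n^{-2}w$. On $Q_n$ we have $\omega_\eta\le1$ and $|\nabla\omega_\eta|\le K_n$. Gronwall's inequality gives

$$\mathbb E\|\psi_\eta(t)\|^2_{H^3}\le C\,\mathbb E\int w|\hat\zeta_\eta(t)|^2\le C\exp(C2^{n/5})\,(a_n')^2 .$$

At each point of the support of $1-\chi_n$, one of the six weights is at least $e^{K_nd_n/2}$. Hence

$$\mathbb E\|(1-\chi_n)\psi^0(t)\|^2_{H^3}\le C(K_n/d_n)^6\exp(C2^{n/5}-K_nd_n)\,(a'_n)^2.\tag{5.3}$$

The difference $Z=\zeta-\zeta^0$ solves (3.5) with $Z(2^n)=0$ and input $(\chi_n-1)\psi^0$. Since $\mu*w^2-\sigma w^2\le CK_n^{-2}w^2$, Itô's formula and Young's inequality yield

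$$\frac d{dt}\mathbb E\int w^2|\hat Z|^2\le CK_n^{-2}\,\mathbb E\int w^2|\hat Z|^2+CK_n^6\,\mathbb E\|(1-\chi_n)\psi^0\|_{H^3}^2 .$$

Now (5.2) follows from (5.3) and Gronwall's inequality, because $K_nd_n=d\,2^{2n/5}/(n+1)^2$.

*Step 3. Summation.* By (5.1) and (5.2), for $t\in I_n$,

$$[\zeta(t)]_\gamma\le(1+C2^{-n/5})a_n+\delta_na_n',\qquad[\zeta(t)]_{\gamma+1}\le(1+\delta_n)a'_n+C2^{n/2}a_n .$$

Since $a_n\le a_n'$, the second inequality gives $a_n'\le C^{n+1}2^{n^2}$, so $\sum_n\delta_na_n'<\infty$. The first then shows that $[\zeta(t)]_\gamma$ is bounded. Returning to the second, we get $[\zeta(t)]_{\gamma+1}^2\le Ct$. By Hölder's inequality,

$$\mathbb E\|\nabla\zeta(t)\|^2\le[\zeta(t)]_\gamma^{2\gamma}\,[\zeta(t)]_{\gamma+1}^{2(1-\gamma)}\le Ct^{\alpha}.\qquad\square$$

**Proof of Theorem 2.2.** Choose a closed coordinate cube $Q_0\subset O$ on which $F_0$ is not almost everywhere zero. By (2.2),

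$$\sum_j\nabla\lambda_j\operatorname{div}(\lambda_jF_0)=\kappa F_0 .$$

Hence there are an index $j$ and a test function $\vartheta$ supported in $Q_0$ with $\langle\lambda_jF_0,\nabla\vartheta\rangle\ne0$. By (3.1), the function $J(t)=\mathbb E[W_j(t)\langle\rho(t),\vartheta\rangle]$ satisfies

$$J'=-\frac\sigma2J-i\langle\lambda_j\mathbb EF,\nabla\vartheta\rangle,\qquad J(0)=0,\qquad J'(0)\neq0.$$

The field $e^{\sigma t/2}\mathbb EF(t)$ solves the deterministic Maxwell equations in $G$. By finite speed of propagation, its restriction to $Q_0$ is determined by $F_0$ for $t<\operatorname{dist}(Q_0,\Gamma)$. We can thus fix $t_0\in(0,T_0]$ such that $J(t_0)$ is nonzero and is the same for all controlled fields.

Apply Proposition 5.1 from time $t_0$, with $\zeta(t_0)=W_j(t_0)\vartheta$. The process $\zeta$ does not depend on the controls. By Lemma 3.2,

$$|J(t_0)|^2=|\mathbb E\langle F(T),\nabla\zeta(T)\rangle|^2\le C(1+T)^\alpha\,\mathbb E\int_O|F(x,T)|^2dx.\qquad\square$$

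## 6. Stabilization

We now work under the assumptions of Theorem 2.4, and normalize $\|F_0\|^2+\|\operatorname{div}F_0\|^2=1$. Define finite measures $m_t$ on the spectrum of $L$, and their moments, by

$$\int p(y)\,dm_t(y)=\mathbb E\langle p(L)\rho(t),\rho(t)\rangle,\qquad N_s(t)=\int y^{s-1}dm_t .$$

Thus $N_1=\mathbb E\|\rho\|^2$, $N_0=\mathbb E\|\nabla\varphi\|^2$ and $N_{-1}=\mathbb E\|\varphi\|^2$. The spectrum of $L$ is bounded away from zero, so $N_s\le CN_{s'}$ for $s\le s'$. Put

$$\mathcal Bp=2yp''+7p'+\frac py,\qquad p_z(y)=\frac1{z+y}.$$

Direct calculation gives

$$\mathcal By^{s-1}=(2s^2+s-2)\,y^{s-2},\qquad\mathcal Bp_z=\frac{(y-z)^2}{y(z+y)^3}-\frac3{(z+y)^2}.\tag{6.1}$$

**Lemma 6.1.** *For $z\ge1$, the error*

$$e(t,z)=\frac d{dt}\int p_z\,dm_t-\kappa\int\mathcal Bp_z\,dm_t$$

*satisfies the one-sided bound $e(t,z)\le Cz^{-5/6}\big(S(t)+N_{-1/3}(t)\big)$.*

**Proof.** In Lemma 3.1 write $r_j=\nabla\lambda_j\cdot\nabla\Phi+r_j'$, where

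$$\Phi=\varphi+2v=(L-z)L^{-1}(z+L)^{-1}\rho\in H_0^1(G),\qquad r'_j=\nabla\lambda_j\cdot V+v\Delta\lambda_j .$$

By (3.3), (2.3) and (2.4),

$$\sum_j\|\nabla\lambda_j\cdot\nabla\Phi\|_z^2\le\iint\frac{(\xi\cdot k)^2|\hat\Phi(k)|^2}{z+|k+\xi|^2}\,\mu(d\xi)\,dk\le\Big(\kappa+\frac Cz\Big)\int\frac{|k|^2|\hat\Phi|^2}{z+|k|^2}\,dk .$$

A second use of (3.3) brings us back to the Dirichlet Laplacian, with the inequality in the same direction:

$$\int\frac{|k|^2|\hat\Phi|^2}{z+|k|^2}\,dk=\|\Phi\|^2-z\int\frac{|\hat\Phi|^2}{z+|k|^2}\,dk\le\|\Phi\|^2-z\|\Phi\|_z^2=:X .$$

By the spectral theorem,

$$\mathbb EX=\int\frac{(y-z)^2}{y(z+y)^3}\,dm_t\le\int\frac{dm_t}{y(z+y)}\le z^{-2/3}N_{-1/3}.$$

Since $\|v\|\le\|\varphi\|$, we also have $\mathbb E\sum_j\|r_j'\|_z^2\le Cz^{-1}S$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\sum_j\|r_j\|_z^2\le\kappa\,\mathbb EX+Cz^{-5/6}(S+N_{-1/3}).$$

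Finally, $\mathbb EX-3\mathbb E\|v\|^2=\int\mathcal Bp_z\,dm_t$ by (6.1), and the claim follows from (3.4). □

**Proposition 6.2.** *We have*

$$\sup_{t\ge0}N_\alpha(t)+\int_0^\infty\!\!\int_1^\infty z^{\alpha-1}|e(t,z)|\,dz\,dt\le C.\tag{6.2}$$

*Moreover, (2.7) holds and $\Lambda=\lim_{t\to\infty}N_\alpha(t)$ exists.*

**Proof.** For $s\in\{3/4,\alpha\}$, put

$$P_s(t)=\int_1^\infty z^{s-1}\int p_z\,dm_t\,dz\ge0,\qquad c_s=\frac\pi{\sin\pi s}.$$

We have $\int_0^\infty z^{s-1}p_z(y)\,dz=c_sy^{s-1}$, together with $p_z\le y^{-1}$ and $|\mathcal Bp_z|\le4y^{-2}$. Hence $|P_s-c_sN_s|\le CN_0$. By (6.1) and (2.9),

$$P_s(T)-P_s(0)=\kappa c_s(2s^2+s-2)\int_0^TN_{s-1}\,dt+\int_0^T\!\!\int_1^\infty z^{s-1}e\,dz\,dt+\int_0^T\theta_s\,dt,\tag{6.3}$$

where $|\theta_s|\le CN_{-1}$ is integrable on $(0,\infty)$. Since $s<5/6$, Lemma 6.1 gives

$$\int_1^\infty z^{s-1}e^+(t,z)\,dz\le C(S+N_{-1/3}).\tag{6.4}$$

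This also justifies the interchange of integrals in (6.3).

First take $s=3/4$, for which $2s^2+s-2=-1/8$. Using (6.4), (2.9) and $N_{-1/3}\le\varepsilon N_{-1/4}+C_\varepsilon N_{-1}$ in (6.3), we obtain $\int_0^\infty N_{-1/4}\,dt\le C$. The right side of (6.4) is thus integrable in time.

Now take $s=\alpha$. The first term on the right of (6.3) vanishes. As $P_\alpha\ge0$, the weighted integral of $e^-$ is bounded as well. This proves (6.2), and shows that $P_\alpha(t)$ converges.

The decay follows by the usual interpolation argument of Nash type. Hölder's inequality gives $N_0^{1+1/\alpha}\le N_{-1}N_\alpha^{1/\alpha}$. Since $\mathcal E=\mathbb E\|V\|^2+N_0\le1$, we get $\mathcal E^{1+1/\alpha}\le CS$. By (2.9), the function $Y(t)=\int_t^\infty\mathcal E^{1+1/\alpha}dr$ satisfies $Y\le C\mathcal E$. Therefore $Y'\le-cY^{1+1/\alpha}$, and $Y(t)\le Ct^{-\alpha}$. By monotonicity,

$$t\,\mathcal E(2t)^{1+1/\alpha}\le Y(t)\le Ct^{-\alpha},$$

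which proves (2.7). In particular $N_0\to0$, so $N_\alpha$ converges together with $P_\alpha$. □

**Proof of Corollary 2.5.** Extend $F_0$ to an element of $H_0^1(G')^3$, where $G'$ is a ball about the origin containing $\overline G$. Solve the Silver–Müller problem in $G'$. By Lemma 2.3 and (3.2), the solution, its curl and its divergence are square integrable on finite time intervals. Interior elliptic regularity places its restriction to $G$ in $L^2_{\mathbb F}(0,T;H^1(G)^3)$. Hence $u=\mathbf E\times\nu|_\Gamma$ has the required regularity. The upper bound is (2.7) in $G'$, and the lower bound is Theorem 2.2. □

## 7. The asymptotic law

It remains to prove (2.8). For $T\ge1$, define rescaled measures by

$$\int p\,dm_t^T=T^{\alpha-1}\int p(y/T)\,dm_{Tt}(y).$$

By (3.2), (2.7), (2.9) and Proposition 6.2, for $t>0$,

$$\int dm^T_t\le C(T^{\alpha-1}+t^{1-\alpha}),\qquad\int\frac{dm_t^T}y+\int_t^\infty\!\!\int\frac{dm_r^T}{y^2}\,dr\le Ct^{-\alpha},\qquad\int y^{\alpha-1}dm_t^T\to\Lambda.\tag{7.1}$$

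For $0<s\le t$, put

$$R_T^{s,t}(p)=\int p\,dm_t^T-\int p\,dm_s^T-\kappa\int_s^t\!\!\int\mathcal Bp\,dm_r^T\,dr .$$

**Lemma 7.1.** *If $p(y)=y^{\alpha-1}\vartheta(y)$ with $\vartheta$ a Schwartz function, then $R_T^{s,t}(p)\to0$ as $T\to\infty$.*

**Proof.** By (7.1),

$$|R_T^{s,t}(p)|\le C\|p\|_*,\qquad\|p\|_*=\sup_{y>0}\frac y{1+y}\big(|p|+y|p'|+y^2|p''|\big),\tag{7.2}$$

uniformly for $T\ge1$ and for $s,t$ in compact subsets of $(0,\infty)$. For $z\ge1$, scaling gives $R_T^{s,t}(p_z)=T^\alpha\int_{Ts}^{Tt}e(r,Tz)\,dr$. By (6.2),

$$\int_1^\infty z^{\alpha-1}|R_T^{s,t}(p_z)|\,dz\le\int_{Ts}^\infty\!\int_T^\infty z^{\alpha-1}|e(r,z)|\,dz\,dr\longrightarrow0 .$$

The functions $z\mapsto R_T^{s,t}(p_z)$ are holomorphic and locally uniformly bounded on $\operatorname{Re}z>0$. By Montel's theorem and the identity theorem, they tend to zero locally uniformly. Differentiating at $z=1$, we find $R_T^{s,t}((1+y)^{-n})\to0$ for all $n\ge1$.

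In the variable $\eta=(1+y)^{-1}$ we have $y\partial_y=-\eta(1-\eta)\partial_\eta$. Every function in $C_0^\infty(0,1)$ is a limit in $C^2[0,1]$ of polynomials in $\eta$ without constant term. By (7.2), the convergence thus extends to all $p\in C_0^\infty(0,\infty)$. Since $\alpha>0$, such functions approximate $y^{\alpha-1}\vartheta$ in $\|\cdot\|_*$. □

**End of the proof of Theorem 2.4.** Put $\beta=2\alpha+\frac32$. Since $2\alpha^2+\alpha=2$,

$$\mathcal B(y^{\alpha-1}\vartheta)=y^{\alpha-1}(2y\vartheta''+2\beta\vartheta').$$

The operator on the right generates a squared Bessel process. Fix $a,t>0$, and for $0<r\le t$ set

$$p(r,y)=y^{\alpha-1}\big(1+2\kappa a(t-r)\big)^{-\beta}\exp\Big(-\frac{ay}{1+2\kappa a(t-r)}\Big).$$

Then $\partial_rp+\kappa\mathcal Bp=0$. Fubini's theorem gives, for $0<s<t$,

$$\int p(t)\,dm_t^T-\int p(s)\,dm_s^T=R_T^{s,t}(p(s))+\int_s^tR_T^{r,t}(\partial_rp(r))\,dr .$$

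The right side tends to zero, by Lemma 7.1, (7.2) and dominated convergence. From $1-e^{-x}\le x^{1-\alpha}$ and (7.1),

$$\Big|\int p(s)\,dm_s^T-\big(1+2\kappa a(t-s)\big)^{-\beta}N_\alpha(Ts)\Big|\le C(T^{\alpha-1}+s^{1-\alpha}).$$

Letting $T\to\infty$ and then $s\to0$, we obtain

$$\int e^{-ay}y^{\alpha-1}dm_t^T\longrightarrow\Lambda(1+2\kappa at)^{-\beta}.$$

Thus $y^{\alpha-1}m_t^T$ converges weakly to $\Lambda$ times the gamma distribution with shape $\beta$ and scale $2\kappa t$.

The quantity $T^\alpha N_0(Tt)$ is the moment of order $-\alpha$ of $y^{\alpha-1}m_t^T$. By (7.1), the region $y<\varepsilon$ contributes at most $C\varepsilon$ to its integral over any interval $[t_1,t_2]\subset(0,\infty)$. By (2.9), the integral of $T^\alpha\mathbb E\|V(Tt)\|^2$ over that interval is $O(1/T)$. Consequently

$$\int_{t_1}^{t_2}T^\alpha\mathcal E(Tt)\,dt\longrightarrow C_*\int_{t_1}^{t_2}t^{-\alpha}dt,\qquad C_*=\frac{\Lambda}{(2\kappa)^\alpha}\,\frac{\boldsymbol\Gamma(\alpha+\frac32)}{\boldsymbol\Gamma(2\alpha+\frac32)},$$

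where $\boldsymbol\Gamma$ is Euler's function. Since $\mathcal E$ is nonincreasing, $T^\alpha\mathcal E(T)$ lies between the averages of $T^\alpha\mathcal E(Tt)$ over $[1,1+\varepsilon]$ and over $[1-\varepsilon,1]$. Hence $T^\alpha\mathcal E(T)\to C_*$. Theorem 2.2 shows that $C_*>0$, and (3.2) gives the second formula in (2.8). □

**Remark 7.2.** The isotropy in (2.1) is used to compute the exponent, and the upper bounds use the whole boundary. We make no claim about the optimal rate for anisotropic noise. For controls on part of the boundary, only the lower bound is proved here.
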